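# Edge Requirements of Graph Convolutional Networks with Jumping Connections: Deeper Layers Are Harder to Sparsify

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Li and Wang (2025) showed that a jumping connection makes the second layer of a graph convolutional network (GCN) less sensitive to graph perturbations than the first. They recommend pruning deep layers most. In their setting, however, the node features are known before training. We ask how many edges each layer needs when the sparsifier may use these features and must preserve every node's output for all weights of bounded spectral norm. The order of the layers is then reversed. Fix the depth and the feature dimension $d\ge5$, and let the residual weights have norm at most $\alpha$. As the error $\epsilon$ tends to zero, the worst-case number of edges per node is at most $d+1$ in the first layer, $\Theta((\alpha/\epsilon)^{2(d-1)/(d+2)})$ in the second, $\Theta((\alpha^2/\epsilon)^{2(d-1)/3})$ in the third, and $\exp((\alpha^3/\epsilon)^{\Theta(1)})$ in each later layer. The upper bounds do not depend on graph size or width. Deep layers remain harder when the error is averaged over nodes. At depths three and four, the last layer remains hard even if the network is retrained.

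## 1 Introduction

A GCN (Kipf & Welling, 2017) aggregates over the neighbors of every node in every layer. Sparsification lowers this cost by deleting edges, and layer-wise sparsification uses a different graph in each layer. One must then decide which layers receive the edges.

Sun, Li and Wang (2025) studied this decision for a two-hidden-layer GCN with a jumping connection. Their Lemma 3.1 controls the output at each node through the distance from each sparsified matrix to a sparse effective adjacency matrix. The second layer tolerates a larger distance, because its contribution is multiplied by a small weight. Their experiments show the same pattern in deeper networks.

Such an analysis measures the effect of a given perturbation. It does not determine how many edges are needed to make that effect small. The distinction matters in semi-supervised learning, where the features $X$ are given in advance. The first layer only has to reproduce the known matrix $XA$. A later layer has to aggregate correctly whatever representation training produces.

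This paper bounds the resulting edge requirements from both sides. The main results are these.

(1) We determine the optimal error of the third layer up to constants. Its edge requirement has an exponent linear in $d$, whereas the exponent for the second layer is below two.

(2) From the fourth layer on, the optimal error with $k$ edges per node decays like a power of $\log k$. Sparsifiers of bounded degree therefore exist at every fixed depth, but no polynomial in $1/\epsilon$ bounds their degree.

(3) We identify the role of jumping connections. They multiply the three sources of error by $\alpha$, $\alpha^2$ and $\alpha^3$, which postpones the difficulty of deep layers to higher accuracy.

### 1.1 Related works

**Sparsification guarantees for GNNs.** Spectral sparsifiers (Batson et al., 2012) give root-mean-square error $O(k^{-1/2})$ with $k$ edges per node on average. Srinivasa et al. (2020), Liao et al. (2025) and Krishnagopal (2026) derive Frobenius-norm guarantees for GNNs from spectral approximation. Such guarantees give no size-independent bound at an individual node. Sun, Wang and Xu (2026) use known features to sample edges for one linear propagation step.

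**Approximation of zonoids.** Our first-layer bound is Carathéodory's theorem. The second-layer problem is essentially the approximation of zonoids by zonotopes. Its rate is due to Bourgain et al. (1989), Matoušek (1996) and Siegel (2023), and Bach (2017) connected it to ReLU networks. We claim no novelty for these two rates. Our multiscale decomposition and thinning follow Matoušek and Siegel, using the Gaussian form of partial coloring (Giannopoulos, 1997; Rothvoss, 2017). The new rates begin at the third layer.

**Capacity of neural networks.** Siegel and Xu (2024) determined the Kolmogorov widths of ReLU dictionaries under Lebesgue measure. Their exponent turns out to govern our third layer. Vardi et al. (2022) showed that spectral norms alone do not bound sample complexity, and our Lemma C.2 is in that spirit. We also use the Frobenius-norm contraction argument found in Golowich et al. (2018), and the link between small-ball probabilities and complexity from Kuelbs and Li (1993).

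## 2 GCNs with Layer-wise Graph Sparsification: Main Components

### 2.1 GCN Setup

Consider an undirected graph on $N$ nodes. Let $A=\mathrm{Deg}^{-1/2}(\mathrm{Adj}+I)\mathrm{Deg}^{-1/2}$, where degrees count the self-loop, and let $a_j$ be its $j$th column. We assume that the largest column sum satisfies $\|A\|_1\le\kappa$ for a fixed $\kappa\ge1$. Regular graphs have $\|A\|_1=1$. Write $\|Y\|_{2,\infty}$ for the largest Euclidean norm of a column of $Y$. The features $X\in\mathbb R^{d\times N}$ satisfy $\|X\|_{2,\infty}\le1$.

With $\sigma$ the ReLU, the network is
$$
H_0=X,\qquad H_1=\sigma(W_1XA),\qquad H_\ell=H_{\ell-1}+\sigma(W_\ell H_{\ell-1}A)\quad(2\le\ell\le L).
$$
For $L=2$, adding a linear readout gives the architecture of Sun, Li and Wang. We compare the states $H_L$ directly, which covers every readout of norm at most one.

Fix $\alpha\in(0,1]$, and set $\alpha_1=1$ and $\alpha_\ell=\alpha$ for $\ell\ge2$. Weights $\theta=(W_1,\dots,W_L)$, of any hidden width $m$, are *admissible* if $\|W_\ell\|_2\le\alpha_\ell$. Sun, Li and Wang bound the displacement from initialization; we bound the weights themselves. Rectangular weights are padded with zeros.

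Throughout, $d\ge5$ and
$$
D=d-1,\qquad \beta=\frac{3}{2(d-1)}<\frac12 .
$$
The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,L,\kappa$.

### 2.2 Sparsification before training

A *$k$-sparsifier* is a nonnegative matrix $A^*$, supported within the support of $A$, with at most $k$ nonzero entries per column and $\|A^*\|_1\le\kappa$. It may be reweighted and need not be symmetric.

Let $\widetilde H_\ell$ denote the states when layer $\ell$ uses $A_\ell$ in place of $A$. Define
$$
\operatorname{err}(A_1,\dots,A_L)=\sup_{\theta\text{ admissible}}\|H_L-\widetilde H_L\|_{2,\infty},
$$
$$
E(k_1,\dots,k_L)=\sup_{A,X}\ \inf_{A_\ell\text{ a }k_\ell\text{-sparsifier}}\operatorname{err}(A_1,\dots,A_L).
$$
Let $E_\ell(k)$ be the same quantity when only layer $\ell$ is sparsified. The sparsifiers depend on the graph and features, but on neither labels nor weights. Error $\epsilon$ therefore preserves the root-mean-square loss to within $\epsilon$, on any labeled set and along any admissible training trajectory.

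## 3 Main Algorithm and Theoretical Results

### 3.1 Informal Key Findings

1. **Edge requirements grow with the layer index.** For fixed $\alpha$ and $\epsilon\to0$, they are as follows.

| Layer | Edges per node for error $\epsilon$ |
|---|---|
| 1 | at most $d+1$ |
| 2 | $\Theta\big((\alpha/\epsilon)^{2(d-1)/(d+2)}\big)$ |
| 3 | $\Theta\big((\alpha^2/\epsilon)^{2(d-1)/3}\big)$ |
| 4 and later | $\exp\big((\alpha^3/\epsilon)^{\Theta(1)}\big)$ |

2. **Layers cannot compensate for one another.** Their errors add, up to constants.

3. **There is a threshold at accuracy $\alpha^3$.** Above it, later layers cost about as much as the third. Below it, their cost grows faster than any polynomial in $\alpha^3/\epsilon$.

### 3.2 Graph Sparsification Strategy

**Algorithm 1: feature-aware thinning of one column.**

1. Normalize the column to a probability vector $p$.
2. In layer 1, write $Xp$ as a convex combination of at most $d+1$ neighboring features.
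3. In a later layer, repeat the following until at most $k$ entries remain. Take the lighter half of the support, multiply its entries by $1+y_i$, and renormalize. The vector $y$, supplied by Lemma B.3, has entries in $[-1,1]$, and a constant fraction of them equal $-1$.
4. Restore the original column sum.

We use this procedure to prove existence and make no claim about its running time.

### 3.3 The error of each layer

Define the aggregation error
$$
\Delta_\ell(A^*)=\sup_\theta\|H_{\ell-1}(A-A^*)\|_{2,\infty}.
$$

**Lemma 3.1.** If $\|A_\ell\|_1\le\kappa$ for all $\ell$, then
$$
\operatorname{err}(A_1,\dots,A_L)\asymp\sum_\ell\alpha_\ell\Delta_\ell(A_\ell).
$$
Consequently $E(k_1,\dots,k_L)\asymp\sum_\ell E_\ell(k_\ell)$.

**Theorem 3.2.** We have $E_1(k)=0$ for $k\ge d+1$. For all $k\ge2$ and $\alpha\in(0,1]$,
$$
E_2(k)\asymp\alpha k^{-1/2-\beta},\qquad E_3(k)\asymp\alpha k^{-1/2-\beta}+\alpha^2k^{-\beta},
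$$
and, for $4\le\ell\le L$,
$$
E_3(k)+\frac{\alpha^3}{(\log k)^{5/4+\beta}}\ \lesssim\ E_\ell(k)\ \lesssim\ E_3(k)+\frac{\alpha^3}{(\log k)^{1/2}} .
$$
The lower bounds hold on regular graphs, with size and width polynomial in $k$.

This is consistent with the lemma and experiments of Sun, Li and Wang, whose pruning neither uses features nor reweights edges. Our lower bounds also apply to pruning without reweighting.

The order persists for average error. Define $\overline E_\ell(k)$ like $E_\ell(k)$, with two changes. The error is $N^{-1/2}\|H_L-\widetilde H_L\|_F$, and $A^*$ is any real matrix supported within the support of $A$ with at most $kN$ nonzero entries.

**Theorem 3.3.** For $k\ge2$ we have $\overline E_2(k)\asymp\alpha k^{-1/2-\beta}$. For $3\le\ell\le L$,
$$
\alpha^2k^{-1/2}(\log k)^{-5/4-\beta}\ \lesssim\ \overline E_\ell(k)\ \lesssim\ \alpha k^{-1/2}.
$$

Thus, for fixed $\alpha$, knowing the features improves on the spectral rate by a power of $k$ in layer 2. In later layers it gains at most a power of $\log k$.

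The next result allows the sparsified network to choose new weights.

**Theorem 3.4.** Let $L\in\{3,4\}$, $k,B\ge2$ and $n_0=k\log(kB/\alpha)$. There is a regular graph with features such that, for every $k$-sparsifier $A^*$, some admissible $\theta$ has the following property. Every network using $(A,\dots,A,A^*)$, of any width and with weights and linear readout of norm at most $B$, differs from $H_L(\theta)$ at some node by at least
$$
c\alpha^2n_0^{-\beta}\quad(L=3),\qquad c\alpha^3(\log n_0)^{-5/4-\beta}\quad(L=4).
$$

### 3.4 Proof Overview

The first-layer states lie within $O(k^{-\beta})$ of a subspace of dimension $O(k)$, and this is sharp. Given $2k$ states that are independent at this scale, the second layer can erase exactly the neighbors that a sparsifier retained. The third layer then aggregates zero, although the true aggregate has norm about $\alpha k^{-\beta}$. One additional layer turns $O(\log k)$ independent states into $2k$ independent states, at a polylogarithmic loss. This gives the fourth-layer bound.

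For the upper bounds, the difficulty is that the approximating subspaces depend on the weights. We construct low-rank surrogates whose Gaussian complexity is small uniformly over weights and widths. A single partial coloring then controls both the surrogates and the first-layer neurons.

## 4 Conclusion and Future Work

When features are known and edges can be reweighted, deep layers need the most edges at high accuracy. Jumping connections reduce the size of their errors but do not improve the decay in $k$.

These are worst-case results, and the constants depend on dimension and depth. We have not determined the exponent of $\log k$ beyond layer 3; it lies between $1/2$ and $5/4+\beta$. Efficient constructions and dimensions $d\le4$ are also left open.

## A Preliminaries

Let $g$ denote a standard Gaussian vector and $\gamma_n$ its law on $\mathbb R^n$. We use Gaussian concentration, the Sudakov–Fernique comparison and Sudakov minoration (Ledoux & Talagrand, 1991), together with the following results.

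**(F1)** If $V$ is a $D$-dimensional space of functions and $f_0$ is fixed, the sets $\{f_0+f>0\}$, $f\in V$, have VC dimension at most $D$ (Wenocur & Dudley, 1981). A class of VC dimension at most $D$ has an $L_1(\mu)$-net of radius $\delta\le1$ and size at most $(C/\delta)^D$, for every probability measure $\mu$ (Haussler, 1995).

**(F2)** For a symmetric convex set $K$ and a symmetric slab $S$, $\gamma_n(K\cap S)\ge\gamma_n(K)\gamma_n(S)$ (Šidák–Khatri; see Rothvoss, 2017, Lemma 5).

**(F3)** For large $n$, a closed symmetric convex set of Gaussian measure at least $e^{-n/500}$ contains a point of $[-1,1]^n$ with at least $n/9000$ coordinates equal to $\pm1$ (Rothvoss, 2017, Theorem 2).

**(F4)** A nonzero $p\times p$ matrix $Z$ has $\lfloor\|Z\|_F^2/(4\|Z\|_2^2)\rfloor$ columns forming a matrix with least singular value at least $\|Z\|_F/(2\sqrt p)$ (Spielman & Srivastava, 2012).

For a bounded class $\mathcal F$ of functions on the nodes, viewed as row vectors, put
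$$
\Gamma(\mathcal F)=\sup_n\max_{j_1,\dots,j_n}n^{-1/2}\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^ng_if(j_i)\Big|.
$$
This quantity is subadditive and is unchanged by taking absolutely convex hulls. Taking $n=1$ gives $\|f\|_\infty\le2\Gamma(\mathcal F)$. The bound $\Gamma(\mathcal F)$ remains valid if each $f(j_i)$ is replaced by $fp_i$ with $\|p_i\|_1\le1$, because the expectation is convex and even in each $p_i$. For matrices $Y=Y(\theta)$, write $\Gamma(Y)$ for the complexity of $\{u^\top Y(\theta):\|u\|\le1,\ \theta\text{ admissible}\}$.

**Proof of Lemma 3.1.** Let $e_\ell=\sup_\theta\|H_\ell-\widetilde H_\ell\|_{2,\infty}$, with $e_0=0$. Then $e_\ell\le(1+\kappa)e_{\ell-1}+\alpha_\ell\Delta_\ell(A_\ell)$, which gives the upper bound.

Setting later weights to zero shows that $e_\ell\le e_L$. Given the earlier weights, pad the width and choose
$$
W_\ell u=\alpha_\ell(u,-u)/\sqrt2,\qquad\text{so that}\qquad\|\sigma(W_\ell u)-\sigma(W_\ell v)\|\ge\tfrac12\alpha_\ell\|u-v\|.\tag{1}
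$$
The inequality follows from $u=\sigma(u)-\sigma(-u)$. Hence $e_\ell\ge\frac12\alpha_\ell(\Delta_\ell(A_\ell)-\kappa e_{\ell-1})-e_{\ell-1}$, and so $\alpha_\ell\Delta_\ell(A_\ell)\lesssim e_L$. The last assertion follows by optimizing each layer separately, since a sum of $L$ nonnegative terms is comparable to their maximum. ∎

## B Theorem 3.2 Proof Details: Upper Bounds

Carathéodory's theorem gives a $(d+1)$-sparsifier with $XA^*=XA$, so $E_1(d+1)=0$.

For the other layers, let $\mathcal B$ be the absolutely convex hull of the functions $j\mapsto\sigma(w^\top Xa_j)$ with $\|w\|=1$. Since $\|W_1\|_F\le\sqrt d$, Cauchy–Schwarz gives
$$
u^\top H_1\in\sqrt d\,\|u\|\,\mathcal B\qquad\text{for every }u.\tag{2}
$$

### B.1 Multiscale decomposition

**Lemma B.1.** Let $\nu$ be a finitely supported probability measure on the ball of radius $\kappa$ in $\mathbb R^d$, and let $\psi_w(z)=\sigma(w^\top z)$. There are sets $\Phi_t\subset L_2(\nu)$, $t\ge0$, each with at most $C2^{tD}$ elements of norm at most $C2^{-3t/2}$, such that for every unit $w$ and $T\ge0$,
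$$
\operatorname{dist}\Big(\psi_w,\ \sum_{t\le T}\operatorname{absconv}\Phi_t\Big)\le C2^{-3T/2}.
$$

*Proof.* Let $I_u(z)=\mathbf 1[u^\top z>0]$. Give the unit sphere the metric $\rho(u,w)=\|u-w\|+\nu(I_u\ne I_w)$.

Every unit vector is a positive multiple of a vector with some coordinate equal to $\pm1$. By (F1), the halfspaces therefore form $2d$ classes of VC dimension at most $D$. Apply the covering bound to the average of $\nu$ and the uniform measure on the sphere. Under the latter, $\{I_u\ne I_w\}$ has measure $\angle(u,w)/\pi$. We obtain $\rho$-nets $\mathcal N_t$ of radius $2^{-t}$ and size at most $C2^{tD}$.

Put $\psi_{u,w}(z)=I_u(z)\,w^\top z$. Where $I_u\ne I_w$, we have $|w^\top z|\le\kappa\|u-w\|$. Hence
$$
\|\psi_{u,w}-\psi_w\|_{L_2(\nu)}\le\kappa\rho(u,w)^{3/2}.
$$
Give each $u\in\mathcal N_t$, $t\ge1$, a parent $u^-\in\mathcal N_{t-1}$ within distance $2^{1-t}$. Choose $u_T\in\mathcal N_T$ nearest to $w$, and let $u_t$ be its ancestors. Then $\rho(u_t,w)\le2^{1-t}$, and
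$$
\psi_{u_T,w}=\psi_{u_0,w}+\sum_{t=1}^T(\psi_{u_t,w}-\psi_{u_t^-,w}).
$$
Term $t$ has norm at most $C2^{-3t/2}$. It is linear in $w$, so it lies in a space of dimension at most $d$ determined by $u_t$. Let $\Phi_t$ contain an orthogonal basis of each such space, scaled to length $C\sqrt d\,2^{-3t/2}$. ∎

Apply the lemma to the measure proportional to $\sum_r\|w_r\|^2\delta_{w_r/\|w_r\|}$, where $w_r$ are the nonzero rows of $W_1$. The map $f\mapsto(\|w_r\|f(w_r/\|w_r\|))_r$ has norm at most $\sqrt d$ and sends $\psi_z$ to $\sigma(W_1z)$. Projecting onto the image of $\operatorname{span}\bigcup_{s\le t}\Phi_s$ gives nested orthogonal projections $P_t$, depending on $W_1$, with
$$
\operatorname{rank}P_t\le C2^{tD},\qquad\|(I-P_t)H_1\|_{2,\infty}\le C2^{-3t/2}.\tag{3}
$$

**Lemma B.2.** Let $\mu$ be a probability measure on the nodes, $\Lambda:L_2(\mu)\to\mathbb R^n$ a linear contraction, and $\tau\ge0$ an integer. Every closed symmetric convex $K\subset\mathbb R^n$ contains a closed symmetric convex $K'$ such that
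$$
\gamma_n(K')\ge e^{-C2^{\tau D}}\gamma_n(K),\qquad\sup_{y\in K',\,f\in\mathcal B}|\langle y,\Lambda f\rangle|\le C2^{-3\tau/2}.
$$
Moreover, $\mathcal B_\tau=\{f\in2^{\tau D/2}\mathcal B:\|f\|_{L_2(\mu)}\le2^{-3\tau/2}\}$ satisfies
$$
\mathbb E\sup_{f\in\mathcal B_\tau}|\langle g,\Lambda f\rangle|\le C2^{\tau(D-3)/2}.\tag{4}
$$

*Proof.* Apply Lemma B.1 to the image of $\mu$ under $j\mapsto Xa_j$. Set $\lambda_t=4^{t-\tau}$ for $t\le\tau$ and $\lambda_t=2^{t-\tau}$ for $t>\tau$. Intersect $K$ with all the slabs
$$
|\langle y,\Lambda\varphi\rangle|\le\lambda_t\|\Lambda\varphi\|,\qquad\varphi\in\Phi_t.
$$
On the intersection, the supremum is at most $C\sum_t\lambda_t2^{-3t/2}\lesssim2^{-3\tau/2}$. By (F2), the logarithm of the measure drops by at most
$$
C\sum_{t\le\tau}2^{tD}(1+\tau-t)+C\sum_{t>\tau}2^{tD}e^{-\lambda_t^2/2}\lesssim2^{\tau D}.
$$
For (4), take $K=\mathbb R^n$. Concentration of the 1-Lipschitz function $\operatorname{dist}(\cdot,K')$ gives
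$$
\mathbb E\operatorname{dist}(g,K')\le\sqrt{2\log(1/\gamma_n(K'))}\lesssim2^{\tau D/2}.
$$
Split $g$ into its nearest point in $K'$ and the remainder. Each contributes at most $C2^{\tau D/2}2^{-3\tau/2}$ to (4). ∎

### B.2 Graph thinning

**Lemma B.3.** Let $\mathcal F$ be a bounded class, $p$ a probability vector on the nodes, and $k\ge1$. There is a probability vector $p^*$ on at most $k$ points of the support of $p$ such that
$$
\sup_{f\in\mathcal B}|f(p-p^*)|\lesssim k^{-1/2-\beta},\qquad\sup_{f\in\mathcal F}|f(p-p^*)|\lesssim\Gamma(\mathcal F)k^{-1/2}.
$$

*Proof.* For bounded $k$ a point mass suffices, so assume $k$ is large. Suppose the support has size $s>k$. Its $n=\lfloor s/2\rfloor$ lightest points $j_i$ have $p_{j_i}\le1/n$. Thus $\Lambda f=(\sqrt n\,p_{j_i}f(j_i))_i$ is a contraction on $L_2(p)$, and $\mathbb E\sup_{\mathcal F}|\langle g,\Lambda f\rangle|\le\Gamma(\mathcal F)$. By Markov's inequality and (F2), the set
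$$
K=\Big\{y:\ \sup_{\mathcal F}|\langle y,\Lambda f\rangle|\le2\Gamma(\mathcal F),\ \ |\langle y,\Lambda\mathbf 1\rangle|\le n^{-\beta}\Big\}
$$
has measure at least $cn^{-\beta}$.

Apply Lemma B.2 with $2^{\tau D}\asymp n$ small enough that $\gamma_n(K')\ge e^{-n/500}$. Take $y\in K'$ from (F3). After a possible change of sign, at least $n/18000$ of its coordinates equal $-1$.

Multiplying $p_{j_i}$ by $1+y_i$ changes $fp$ by $n^{-1/2}\langle y,\Lambda f\rangle$. The total mass changes by at most $n^{-1/2-\beta}$, so renormalizing costs at most $\|f\|_\infty n^{-1/2-\beta}$. One step therefore costs $Cn^{-1/2-\beta}$ on $\mathcal B$ and $C\Gamma(\mathcal F)n^{-1/2}$ on $\mathcal F$. The support shrinks by a constant factor at each step. Summing the geometric series proves the lemma. ∎

### B.3 Complexity of one residual layer

Fix $k\ge2$ and the integer $T$ with $2^{TD}\le k<2^{(T+1)D}$.

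**Lemma B.4.** Suppose $Y(\theta)$ has rank at most $M\ge1$ and $\|U(\theta)\|_2\le1$, for every $\theta$. Then
$$
\Gamma\big(\sigma(U(P_TH_1+Y)A)\big)\lesssim k^{1/2-\beta}+\sqrt M\,\Gamma(Y).
$$

*Proof.* Fix $j_1,\dots,j_n$ and put
$$
\mu=\frac1n\sum_i\frac{a_{j_i}}{\|a_{j_i}\|_1},\qquad\Lambda f=\frac{(fa_{j_i})_i}{\kappa\sqrt n}.
$$
By Jensen's inequality, $\Lambda$ is a contraction on $L_2(\mu)$. Let $\mathcal Y$ be the absolutely convex hull of the class defining $\Gamma(Y)$, and set
$$
\mathcal K=\sqrt M\,\mathcal Y+\sum_{t\le T}2^{(T-t)/4}\mathcal B_t .
$$
This set does not depend on $\theta$. Since $(D-3)/2\ge1/2$, (4) gives
$$
\mathbb E\sup_{f\in\mathcal K}|\langle g,\Lambda f\rangle|\lesssim\sqrt M\,\Gamma(Y)+2^{T(D-3)/2}\le\sqrt M\,\Gamma(Y)+k^{1/2-\beta}.\tag{5}
$$

Now fix $\theta$. Let $u_r^\top$ be the rows of $U$, let $Q_t=P_t-P_{t-1}$ with $P_{-1}=0$, and put $f_{r,t}=u_r^\top Q_tH_1$. By (2), $f_{r,t}\in b_{r,t}\mathcal B_t$, where
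$$
b_{r,t}=\sqrt d\,2^{-tD/2}\|Q_tu_r\|+2^{3t/2}\|f_{r,t}\|_{L_2(\mu)}.
$$
By (3),
$$
\sum_rb_{r,t}^2\lesssim2^{-tD}\|UQ_t\|_F^2+2^{3t}\|UQ_tH_1\|_{2,\infty}^2\lesssim1 .
$$
Let $\Pi$ project onto the column space of $Y$. Then $u_r^\top Y\in\|\Pi u_r\|\mathcal Y$ and $\sum_r\|\Pi u_r\|^2\le M$. Row $r$ of $U(P_TH_1+Y)$ can therefore be written as $b_rf_r$ with $f_r\in\mathcal K$, where
$$
b_r^2=\frac{\|\Pi u_r\|^2}{M}+\sum_{t\le T}2^{-(T-t)/2}b_{r,t}^2,\qquad\sum_rb_r^2\lesssim1 .
$$
For $\|v\|\le1$, the values of $v^\top\sigma(U(P_TH_1+Y)A)$ at the nodes $j_i$ form the vector $\kappa\sqrt n\sum_rv_rb_r\sigma(\Lambda f_r)$. Here $\sum_r|v_r|b_r\lesssim1$. By Sudakov–Fernique, $\mathbb E\sup_{\mathcal K}|\langle g,\sigma(\Lambda f)\rangle|$ is at most twice the left side of (5). The lemma follows. ∎

### B.4 Proof of the upper bounds

For a matrix $Y$ with columns $Y_j$, let $\omega(Y)=\mathbb E\max(0,\max_j\langle g,Y_j\rangle)$. This quantity is subadditive and satisfies
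$$
\omega(X)\le\sqrt d,\qquad\omega(YA)\le\kappa\,\omega(Y),\qquad\omega(\sigma(WY))\le\|W\|_2\,\omega(Y).
$$
The last inequality is Sudakov–Fernique. It follows that $R_\ell=H_\ell-H_1$ has $\omega(R_\ell)\lesssim\alpha$.

Set $M=\max(2,\lfloor k^{\beta/L}\rfloor)$. By Sudakov minoration, the columns of $R_\ell$ have a net of at most $M$ points and radius $C\alpha/\sqrt{\log M}$. The projection $\Pi_\ell$ onto its span has rank at most $M$, and
$$
\|(I-\Pi_\ell)R_\ell\|_{2,\infty}\lesssim\alpha/\sqrt{\log k}.
$$
Define surrogates by
$$
R_1'=0,\qquad R'_{\ell+1}=R'_\ell+\sigma\big(W_{\ell+1}(P_TH_1+\Pi_\ell R'_\ell)A\big).
$$
Let $\eta_\ell=\sup_\theta\|R_\ell-R'_\ell\|_{2,\infty}$ and $\Gamma_\ell=\Gamma(R'_\ell)$. Then $\eta_1=\Gamma_1=0$. By (3) and Lemma B.4,
$$
\eta_2\lesssim\alpha k^{-\beta},\qquad\Gamma_2\lesssim\alpha k^{1/2-\beta}.
$$
For $\ell\ge2$ the same results give
$$
\eta_{\ell+1}\le\eta_\ell+C\alpha\Big(k^{-\beta}+\eta_\ell+\frac{\alpha}{\sqrt{\log k}}\Big),\qquad\Gamma_{\ell+1}\le\Gamma_\ell+C\alpha\big(k^{1/2-\beta}+\sqrt M\,\Gamma_\ell\big).
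$$
Hence $\Gamma_\ell\lesssim(\alpha+\alpha^2M^{L/2})k^{1/2-\beta}$. Since $M^{L/2}k^{-\beta}\lesssim k^{-\beta/2}$, for all $\ell\le L$ we obtain
$$
\eta_\ell+\Gamma_\ell k^{-1/2}\lesssim\alpha k^{-\beta}+\alpha^2/\sqrt{\log k}.
$$

Apply Lemma B.3 to each normalized column of $A$, with the class defining $\Gamma_{\ell-1}$, and restore the column sums. By (2), the resulting $k$-sparsifier has
$$
\Delta_\ell(A^*)\lesssim k^{-1/2-\beta}+\eta_{\ell-1}+\Gamma_{\ell-1}k^{-1/2}.
$$
Lemma 3.1 now gives the upper bounds for $\ell=2$, $\ell=3$ and $\ell\ge4$. ∎

## C Proof Details: Lower Bounds

### C.1 A regular graph that realizes a computation

A *scheme of height $r$* consists of finite sets of types $\mathcal T_0,\dots,\mathcal T_r$. The types in $\mathcal T_0$ are vectors in the unit ball. Each type in $\mathcal T_t$, $t\ge1$, has a nonempty set of children in $\mathcal T_{t-1}$. For any weights, define
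$$
h_0(x)=x,\qquad h_t(\tau)=\sigma\Big(W_t\operatorname*{mean}_{\tau'\text{ child of }\tau}h_{t-1}(\tau')\Big).
$$

Suppose $2\le r\le4$ and $|\mathcal T_r|=1$. Let $b$ be a common multiple of the numbers of children, and list the children of each type evenly in $b$ slots. Take the nodes $(t,s)\in\mathbb Z_{10}\times[b]^r$. For $1\le t\le r$, join $(t-1,s)$ to $(t,s')$ when $s,s'$ agree outside coordinate $t$. For the other values of $t$, use coordinate 1. The graph is $2b$-regular.

For $0\le t\le r$, give $(t,s)$ the type reached from the top by following slots $s_r,\dots,s_{t+1}$. Nodes in level 0 have their types as features. All other features are zero.

By induction, $H_t$ vanishes on levels at cyclic distance greater than $t$ from level 0. So at step $t\le r$, a node in level $t$ receives nothing from its jumping connection, its self-loop or level $t+1$. Its state is therefore $\lambda^th_t(\tau)$, where $\tau$ is its type and $\lambda=b/(2b+1)\ge1/3$.

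Call the $N/10$ nodes of level $r$ *roots*. For a root with column $a$ and sparsified column $a^*$,
$$
H_{r-1}a=\lambda^r\operatorname*{mean}_\tau h_{r-1}(\tau),\qquad H_{r-1}a^*=\sum_\tau p_\tau h_{r-1}(\tau),\tag{6}
$$
where $\tau$ ranges over the children of the top type. The vector $p$ does not depend on the weights. Its support size and $\ell_1$ norm are at most those of $a^*$.

Features of norm exactly one can also be arranged. Write each feature as the mean of two unit vectors, and replace its node by two adjacent twins carrying them. All hidden states are unchanged.

### C.2 Independent states

Call vectors $v_1,\dots,v_n$ *$\delta$-independent* if $\|\sum_j\xi_jv_j\|\ge\delta\|\xi\|$ for all $\xi$. In that case a linear contraction sends each $v_j$ to $\delta e_j$. Subfamilies inherit the property.

**Lemma C.1.** For $n\ge2$ and $t\in\{1,2\}$, there are a scheme of height $t$ and admissible weights for which $n$ states $h_t(\tau)$ are $\delta_t(n)$-independent, where
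$$
\delta_1(n)=cn^{-\beta},\qquad\delta_2(n)=c\alpha(\log n)^{-5/4-\beta}.
$$
The width is polynomial in $n$.

*Proof for $t=1$.* We may assume $n=q^D$ for an integer $q$. Let $y_j$ range over $\{1/q,\dots,1\}^D$, and give type $j$ the single child $(y_j,1)/\sqrt d$. For $v\in S^{D-1}$ put
$$
F(v,u)=\sum_j\xi_j\sigma(v^\top y_j-u),
$$
and take its $L_2$ norm over $S^{D-1}\times\{|u|\le\sqrt D+2\}$. Its second difference in $u$, with step $h=1/(q\sqrt D)$, is
$$
G(v,u)=\sum_j\xi_j\,(h-|u-v^\top y_j|)_+ .
$$
This vanishes for $|u|>\sqrt D+1$, so $\|G\|_2\le4\|F\|_2$.

The Fourier transform of $(h-|u|)_+$ is at least $4h^2/\pi^2$ on $[-\pi/h,\pi/h]$. Let $\widehat\xi(z)=\sum_j\xi_je^{-iz^\top y_j}$. Plancherel's identity and polar coordinates give
$$
\|G\|_2^2\gtrsim h^4\int_{S^{D-1}}\int_0^{\pi/h}|\widehat\xi(\rho v)|^2\,d\rho\,dv\gtrsim h^{D+3}\int_{\|z\|\le\pi/h}|\widehat\xi(z)|^2\,dz .
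$$
The ball contains $[-\pi q,\pi q]^D$, where the integral equals $(2\pi q)^D\|\xi\|^2$. Thus $\|F\|_2^2\gtrsim q^{-3}\|\xi\|^2=n^{-2\beta}\|\xi\|^2$.

By Carathéodory's theorem, the average of the quadratic forms $\xi\mapsto F(v,u)^2$ is a convex combination of at most $n^2+1$ of them, with weights $\pi_i$ at points $(v_i,u_i)$. Give $W_1$ the rows $c\sqrt{\pi_i}(v_i,-u_i)$, with $c$ small enough that $\|W_1\|_F\le1$.

*Proof for $t=2$.* Let $a\asymp\log n$ be a multiple of 4 with $2^{a/2}\ge4n$, and put $s=2a+2$. Take $2s$ types $(i,\pm)$ of height one whose states are $\delta$-independent, where $\delta=\delta_1(2s)$. A contraction sends $h_1(i,\pm)$ to $\pm\delta e_i/\sqrt2$. Let $W_2$ be $\alpha$ times this contraction followed by the isometry $u\mapsto2^{-s/2}(\zeta^\top u)_{\zeta\in\{\pm1\}^s}$.

For each $y\in\{\pm1\}^s$, create a type with children $(i,y_i)$, $i\le s$. Its state is $\alpha\delta/(\sqrt2s)$ times column $y$ of
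$$
Z(\zeta,y)=2^{-s/2}\sigma(\zeta^\top y).
$$
The Walsh character $\chi_S$ is an eigenvector of $Z$ with eigenvalue $2^{s/2}\widehat f(S)$, where $f(y)=\sigma(\sum_iy_i)$. Since $s$ is even,
$$
\mathbb E_{y_1,y_2}[y_1y_2f(y)]=\tfrac12\mathbf 1\Big[\sum_{i\ge3}y_i=0\Big].
$$
For a balanced vector in $\{\pm1\}^{2a}$, the characters of degree $2j$ sum to the coefficient of $x^{2j}$ in $(1-x^2)^a$. By symmetry, for $|S|=2j+2$,
$$
|\widehat f(S)|=\frac12\,4^{-a}\binom{2a}{a}\binom aj\Big/\binom{2a}{2j}.
$$
For $a/4\le j\le a/2$, this degree has at least $\binom{2a}{2j}\ge2^{a/2}$ characters. By Stirling's formula, their total weight is
$$
\sum_{|S|=2j+2}\widehat f(S)^2\gtrsim\frac1a\binom aj^2\Big/\binom{2a}{2j}\gtrsim a^{-3/2}.
$$
Let $\Pi$ project onto these degrees. Then $\|\Pi Z\|_F^2\gtrsim2^ss^{-1/2}$. Every nonzero singular value of $\Pi Z$ has multiplicity at least $4n$, so $\|\Pi Z\|_F^2\ge4n\|\Pi Z\|_2^2$. By (F4), some $n$ columns of $\Pi Z$ are $cs^{-1/4}$-independent, and hence so are the same columns of $Z$. The corresponding states are $c\alpha s^{-\beta-1-1/4}$-independent. ∎

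**Lemma C.2.** Suppose $n$ states $h_t(\tau)$ are $\delta$-independent. For each $\tau$, add a type $\bar\tau$ whose only child is $\tau$. For every set $J$ of these types, there are an admissible $W_{t+1}$ and a unit vector $v$ such that
$$
h_{t+1}(\bar\tau)=0\quad(\bar\tau\in J),\qquad\langle v,h_{t+1}(\bar\tau)\rangle\ge\alpha\delta/2\quad(\bar\tau\notin J).
$$

*Proof.* Map $h_t(\tau)$ to $\alpha\delta e_\tau$ and zero the coordinates in $J$. Then apply an orthogonal Sylvester–Hadamard matrix of order $n'\ge n$. At least half the entries of each column equal $1/\sqrt{n'}$. Take $v=\mathbf 1/\sqrt{n'}$. ∎

### C.3 Proof of the lower bounds in Theorem 3.2

First, make the $n$ types of Lemma C.1 the children of a top type. If a root retains at most $n/2$ entries, at least $n/2$ coefficients $p_\tau$ in (6) vanish. Hence
$$
\|H_t(a-a^*)\|\gtrsim\delta_t(n)/\sqrt n.\tag{7}
$$
Taking $t=1$ and $n=2k$ gives $\Delta_2(A^*)\gtrsim k^{-1/2-\beta}$ for every $k$-sparsifier.

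Second, with $n=2k$, make the types $\bar\tau$ of Lemma C.2 the children of a top type. Given $A^*$, fix a root and let $J$ be the support of its vector $p$. By (6), the sparsified aggregate is zero, while the true aggregate has norm at least $c\alpha\delta_t(2k)$. The cases $t=1$ and $t=2$ give graphs on which, respectively,
$$
\Delta_3(A^*)\gtrsim\alpha k^{-\beta},\qquad\Delta_4(A^*)\gtrsim\alpha^2(\log k)^{-5/4-\beta}.
$$
Setting $W_\ell=0$ shows that $\Delta_{\ell+1}\ge\Delta_\ell$ for $\ell\ge2$. Apply Lemma 3.1 and take the largest applicable bound. In each construction, $b$ can be taken polynomial in $k$. ∎

### C.4 Proof of Theorem 3.3

If $A^*$ has at most $kN$ nonzero entries, at least $N/20$ roots retain at most $20k$ entries. With $n=40k$, inequality (7) holds at all these roots for the same weights. For $\ell>t$, choose $W_\ell$ as in (1), and set all other weights after layer $t$ to zero. The root-mean-square error is at least $c\alpha\delta_t(n)/\sqrt n$. Taking $t=1$ and $t=2$ gives the two lower bounds.

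The upper bound for $\ell=2$ follows from Theorem 3.2. For later layers, write $A=I-\mathrm{Deg}^{-1/2}\mathcal L\,\mathrm{Deg}^{-1/2}$, where $\mathcal L$ is the graph Laplacian. Batson et al. (2012) give a reweighted subgraph with $O(N/\epsilon^2)$ edges and $(1-\epsilon)\mathcal L\preceq\mathcal L^*\preceq(1+\epsilon)\mathcal L$. Substituting $\mathcal L^*$ defines $A^*$ with $\|A-A^*\|_2\le2\epsilon$. Since $\|A\|_2\le1$ and $\|H_{\ell-1}\|_F\lesssim\sqrt N$, the error is $O(\alpha\epsilon)$. Take $\epsilon\asymp k^{-1/2}$, or $A^*=0$ for bounded $k$. ∎

### C.5 Proof of Theorem 3.4

Let $t=L-2$, let $n$ be a large even integer, and put $\delta=\delta_t(n)$. Use the $n$ types $\bar\tau$ of Lemma C.2. A greedy choice, with the hypergeometric tail bound, gives $e^{cn}$ subsets $S$ of these types, each of size $n/2$, with $|S\setminus S'|\ge n/8$ for distinct $S,S'$.

For each $S$, build the graph whose top type has children $S$, using a common $b$. Take the disjoint union and fix one root in each component. A $k$-sparsifier assigns to this root a $k$-sparse vector $p^S\in\mathbb R^n$ as in (6), with $\|p^S\|_1\le\kappa$.

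For $\eta\le1$, such vectors fall into at most $(Cn/\eta)^k$ classes of $\ell_1$ diameter $\eta$. Set $\eta=c_1\alpha^2\delta/B^{L+1}$, with $c_1$ small. Since $\delta\gtrsim\alpha/n$, the logarithm of the number of classes is $O(k\log(nB/\alpha))$. For a sufficiently large $n\asymp n_0$, two distinct sets therefore have $\|p^S-p^{S'}\|_1\le\eta$.

At a root, the sparsified network outputs
$$
W_{\rm out}\,\sigma\Big(W_L\sum_\tau p_\tau h_{L-1}(\tau)\Big),
$$
where the states are computed with its own weights and have norm at most $B^{L-1}$. Its outputs at the two roots thus differ by at most $B^{L+1}\eta=c_1\alpha^2\delta$.

For the target, use Lemma C.2 with $J=S'$ and take $W_L=\alpha I$. Its output is zero at the root of $S'$, and has norm at least $c_2\alpha^2\delta$ at the root of $S$, for an absolute constant $c_2$. With $c_1=c_2/2$, the error at one of these roots is at least $c_2\alpha^2\delta/4$. Substituting $\delta=\delta_{L-2}(n)$ completes the proof. ∎
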